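# Minimax selection of linear effects in semiparametric additive models with an approximately known covariate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small a linear effect can be and still be selected in a partially linear additive model with many nonparametric effects. There are polynomially many covariates and at most $s=n^a$ nonzero effects, $0<a<1$. The nonparametric effects have periodic Sobolev smoothness $\alpha>1/2$, and the nonzero ones are not too weak. The data contain $n$ responses and $N=n^c\ge n$ covariate vectors. The covariate density is within relative error $\eta=n^{-b}$, $b>0$, of a known working model, which is a Markov chain with uniform marginals and transition densities bounded above and below. Up to logarithmic factors, and whenever it tends to zero, the minimax threshold for selecting linear effects is the solution $r$ of

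$$nr^2=\{1+s(s/n)^{2\alpha}\}\prod_{l\ge1}\max\{1,K(r/\eta^l)/N\},$$

where $K(\epsilon)=s(\sqrt s/\epsilon)^{1/\alpha}$ is the sieve dimension needed for accuracy $\epsilon$. With $s$ covariates in total, $r$ is also the minimax rate for estimating one linear coefficient, again up to logarithms. The exponent of $r$ can pass through infinitely many regimes as $b$ decreases, and it can be far better than the doubly robust product bound. The upper bound is attained in polynomial time by an iterated procedure whose sieves grow past the sample size. The lower bound holds at every working model in the class.

**Keywords:** Variable selection; Semiparametric regression; Minimax rate; Covariate model; Unlabeled data

## 1. Introduction

Semiparametric models let an analyst report a few interpretable slopes while adjusting flexibly for other covariates. The basic question for variable selection is how small a slope can be and still be told from zero. When many nonparametric adjustments are made, the answer depends on what is known about the distribution of the covariates.

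Let $X\in[0,1]^p$ and

$$Y=f(X)+\varepsilon,\qquad f(x)=\mu+\sum_{j=1}^{p_1}\beta_je_0(x_j)+\sum_{j=p_1+1}^pf_j(x_j),\tag{1}$$

where $e_0(x)=\sqrt{12}(x-1/2)$. Dai and Ma (2012) study iterated Lasso and group Lasso penalization in this model. Their theory has a bounded number of nonzero effects, each bounded away from zero and represented exactly by a sieve. They point out that the number of basis functions has to be balanced against the number of nonparametric effects. This balance becomes a real constraint when the sieve is only an approximation. With $s$ effects of smoothness $\alpha$, least squares can use at most $n/s$ basis functions for each, which leaves a squared approximation error of order $s(s/n)^{2\alpha}$.

Selection in partially linear and additive models is treated by Xie and Huang (2009) and Huang, Horowitz and Wei (2010). Butucea and Stepanova (2017) find sharp conditions in the white noise model. For random designs, Wahl (2014) gives sufficient conditions that contain the term $s(s/n)^{2\alpha}$, and notes that it has no white noise counterpart. Yu, Levine and Cheng (2019) obtain minimax estimation rates with a fixed number of nonparametric effects. Gregory, Mammen and Wahl (2021) study inference for one component. Ferrere, Gamboa and Loubes (2026) study minimax additive regression under unknown dependent designs.

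A second literature models the covariates (Robins, Mark and Newey 1992; Candès et al. 2018), often by Markov or hidden Markov chains (Sesia, Sabatti and Candès 2019). Such a model is never exact. For a relative error $\eta$, total variation arguments protect a test when $\eta\ll n^{-1/2}$ (Berrett et al. 2020). Doubly robust methods have bias bounded by $\eta$ times the error in $f$ (Chernozhukov et al. 2018). Optimality without smoothness assumptions is studied by Balakrishnan, Kennedy and Wasserman (2023) and Hu and Simchi-Levi (2026).

With smoothness, undersmoothing and higher order influence functions can do better (Newey and Robins 2018; Robins et al. 2008). The classical lower bounds (Robins et al. 2009) correspond to second order corrections. Other results on unknown designs concern variance estimation (Aronow and Lopatto 2026) and dense linear models (Verzelen and Gassiat 2018; Kong and Valiant 2018; Lu 2026).

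This article finds the value of an approximate covariate model, and of unlabeled data, for the linear effects in (1). Suppose that $N\ge n$ covariate vectors are observed, of which the first $n$ have responses. Put

$$\Delta_n=s(s/n)^{2\alpha},\qquad \Delta_N=s(s/N)^{2\alpha},\qquad\tau^2=1+\Delta_n,$$

and define

$$r^2=\max_{m\ge0}\Big\{(\tau^2/n)^{2\alpha}\,\Delta_N^m\,\eta^{m(m+1)}\Big\}^{1/(2\alpha+m)},\tag{2}$$

where $m$ ranges over the integers. We assume that $s$, $N$ and $1/\eta$ are positive powers of $n$, that $r\to0$, and that the working model is a regular Markov chain. We show that linear effects larger than $r$ by a logarithmic factor can be selected exactly, provided that the nonzero nonparametric effects are not too weak. Linear effects smaller than $r$ by a logarithmic factor cannot be selected by any method, even when the other active covariates are known.

The result adds to earlier work in three ways. The number of nonparametric effects grows polynomially, and the condition on the linear effects is both necessary and sufficient up to logarithms. The rate improves polynomially on the product bound, and it can tend to zero when $f$ has no consistent estimator. Finally, the lower bound is matched at every order $m$ in (2). We know of no earlier matching bounds for this problem.

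Section 2 describes the procedure and Section 3 states the theorems. Section 4 evaluates the rate in an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Iterated variable selection with growing sieves

Write $L=\log n$ and $[p]=\{1,\dots,p\}$. Let $e_{2k-1}(x)=\sqrt2\cos2\pi kx$ and $e_{2k}(x)=\sqrt2\sin2\pi kx$ for $k\ge1$. An *additive function* is $h=h_0+\sum_jh_j(x_j)$ with $\int_0^1 h_j=0$, where $h_j$ is a multiple of $e_0$ for $j\le p_1$. In particular, $f_j=\beta_je_0$ for $j\le p_1$. We identify $h$ with its coefficient vector and put

$$\|h\|^2=h_0^2+\sum_j\|h_j\|_{L_2[0,1]}^2,\qquad\|h\|_*=\|h\|+\max_{j\ge1}\|h_j\|_\infty.$$

For $T\subset[p]$, the coordinate projection $\Pi_{T,D}$ keeps the intercept and the coefficients of $e_k(x_j)$ with $j\in T$ and $k\le D$.

Let $P$ be the true law of $X$. Let $P_0$ be the working law, which has uniform marginals, and let $\pi_j(x)$ be its conditional density of $x_j$ given the other coordinates. Define the vector $\psi$ by

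$$\psi_0=1,\qquad\psi_{jk}(x)=e_k(x_j)/\pi_j(x).$$

For any integrable $F$,

$$E_0[\psi_{jk}F]=\int_0^1e_k(t)\,E_0F(t,X_{-j})\,dt.\tag{3}$$

Hence $E_0[\psi h]=h$ for every additive $h$. Under $P$ this identity holds approximately.

### 2.1. Iterated correction

Split the first $\lfloor n/2\rfloor$ observations into labeled batches of size $\lfloor n/L^3\rfloor$. Split all remaining covariate vectors into batches of size $\lfloor N/L^3\rfloor$. Each occurrence of $\mathbb P$ below is an average over a new labeled batch. Each occurrence of $\mathbb U$ is an average over a new batch of the second kind.

Given a pilot estimate $\tilde f$ and a working set $T$, we estimate $g=f-\tilde f$. Start from $\hat g_{M+1}=0$ and compute

$$\hat g_l=\hat g_{l+1}+\Pi_l\big\{\mathbb P[\psi(Y-\tilde f)]-\mathbb U[\psi\,\hat g_{l+1}]\big\},\qquad l=M,\dots,0.\tag{4}$$

Here $\Pi_l=\Pi_{T,D_l}$ for $l\ge1$, $\Pi_0=\Pi_{[p],D_0}$, and

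$$D_l=\big\lceil(\sqrt s\,\eta^l/r)^{1/\alpha}\big\rceil.$$

The sieve grows as the iteration proceeds, and its dimension may exceed $N$ by a power of $n$. The intermediate estimates can then be very noisy, but their means are accurate. Recursion (4) is a sample-split relative of the higher order corrections of Robins et al. (2008) and the polynomial estimators of Kong and Valiant (2018).

### 2.2. Computational algorithm

The symbol "med" denotes the coordinatewise median of $J$ copies computed on new batches, where $J$ is the smallest odd integer above $L^{3/2}$.

**Algorithm**

1. Set $\tilde f=0$ and $D=\lfloor n/(sL^4)\rfloor$. Repeat $\lceil\log_2n\rceil$ times:
   - (a) Compute $\operatorname{med}\{\tilde f+\Pi_{[p],D}\mathbb P[\psi(Y-\tilde f)]\}$.
   - (b) Keep only the intercept and the $s$ components of largest norm.
   - (c) Project each of them onto its constraint set in (A1) below, and call the result $\tilde f$.
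2. Let $\tilde T$ be the last set of $s$ covariates kept, and set $T=\tilde T$. Repeat $M+1$ times:
   - (a) Compute $\hat f=\tilde f+\operatorname{med}\hat g_0$ from (4). Let $z_j$ contain the first $d_j$ coefficients of $\hat f_j$.
   - (b) Let $T$ be the union of $\tilde T$, the $s$ linear covariates with largest $|z_j|$, and the $s$ nonparametric covariates with largest $\|z_j\|$.
3. Return $\hat\beta_j=z_j$ for $j\le p_1$, and $\hat S=\{j:\|z_j\|>\lambda\sqrt{d_j}\}$.

Whenever fewer than $s$ candidates are available, all are kept. Step 1 is a form of iterative hard thresholding (Blumensath and Davies 2009). The algorithm uses $O(L^{5/2})$ batches, so the data suffice for large $n$. It runs in polynomial time, given evaluations of the $\pi_j$.

### 2.3. Tuning parameter selection

Take $M=\lceil2/b\rceil$ and $\lambda=rL^B$ with $B$ a large constant. Take $d_j=1$ for linear covariates and $d_j=\lceil r^{-2/(2\alpha+1)}\rceil$ for the others.

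To explain the choice of $r$, put

$$R_l=(\Delta_N\eta^{2l}/r^2)^{1/(2\alpha)}=K(r/\eta^l)/N,\qquad K(\epsilon)=s(\sqrt s/\epsilon)^{1/\alpha}.$$

Definition (2) says that $r^2\ge(\tau^2/n)\prod_{l\le m}R_l$ for every $m$, with equality for some $m$. Since $R_l$ decreases in $l$,

$$r^2=\frac{\tau^2}{n}\prod_{l\ge1}\max(1,R_l).\tag{5}$$

An approximation error made at step $l$ is later multiplied by $\eta^l$, so that step needs dimension $K(r/\eta^l)$. Using this dimension multiplies the variance by $\max(1,R_l)$. Equation (5) sets the final variance equal to the squared bias.

## 3. Asymptotic selection property

Fix $\alpha>1/2$, $0<a<1$, $b>0$, $c\ge1$ and $\kappa\ge2$. Let $s=\lfloor n^a\rfloor$, $\eta=n^{-b}$, $N=\lfloor n^c\rfloor$ and $p\le n^\kappa$. Write $S=\{j:f_j\ne0\}$. Our assumptions are as follows.

- **(A1)** $|S|\le s$, $|\mu|\le1$ and $|\beta_j|\le1$. For $j>p_1$, $f_j=\sum_{k\ge1}\theta_{jk}e_k$ with $\sum_kk^{2\alpha}\theta_{jk}^2\le1$.
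- **(A2)** The pairs $(X_i,Y_i)$, $i\le N$, are i.i.d., and $Y_i$ is observed for $i\le n$. Also $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le1$.
- **(A3)** The law $P_0$ is known. Under $P_0$ the covariates, in some order, form a Markov chain with uniform marginals and transition densities in $[1/\kappa,\kappa]$.
- **(A4)** The unknown law $P$ satisfies $|dP/dP_0-1|\le\eta$.

Assumption (A2) allows heteroscedastic and heavy-tailed errors. In (A3) the chain may be inhomogeneous, and independence is a special case. In (A4) the true law need not be Markov or smooth.

The rate satisfies $r^2\asymp n^{-\omega}$, where

$$\omega=\min_{m\ge0}\frac{2\alpha\omega_0+m\omega_\infty+bm(m+1)}{2\alpha+m},\tag{6}$$

$$\omega_0=1-\max\{0,(2\alpha+1)a-2\alpha\},\qquad\omega_\infty=2\alpha c-(2\alpha+1)a.$$

All constants below depend only on $\alpha,a,b,c,\kappa$.

**Theorem 1.** *Assume (A1)–(A4) and $\omega>0$, and let $B$ be large enough. The following statements hold with probability tending to one, uniformly over the model.*

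*(i) If $\|f_j\|\ge4\lambda\sqrt{d_j}$ for every $j\in S$, then $\hat S=S$ and $\max_{j\le p_1}|\hat\beta_j-\beta_j|\le\lambda$.*

*(ii) If $p\le s$, then $\max_{j\le p_1}|\hat\beta_j-\beta_j|\le\lambda$, with no lower bound on the effects.*

Up to logarithms, part (i) asks for linear effects of size $r$ and nonparametric effects of size $r^{2\alpha/(2\alpha+1)}$. The next theorem shows that the first requirement cannot be weakened.

**Theorem 2.** *Let $\omega>0$, $p_1\ge1$ and $p-p_1\ge s-1$. Let $P_0$ be any law satisfying (A3), and let $\varepsilon\sim N(0,1)$ be independent of $X$. There are a constant $B'$, numbers $\theta=\theta_n$ with $|\theta|\ge rL^{-B'}$, and sets $G=G_n$ of nonparametric covariates with the following property.*

*Consider the models satisfying (A1)–(A4) in which $\|f_j\|\ge1/4$ for $j\in G$ and $f_j=0$ for $j\notin G\cup\{1\}$. For every test of $\beta_1=0$ against $\beta_1=2\theta$, the two worst-case error probabilities over these models sum to at least $1-o(1)$.*

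*Consequently, every selection rule has worst-case error probability at least $1/2-o(1)$ over these two hypotheses. Every estimator of $\beta_1$ errs by at least $rL^{-B'}$ with worst-case probability at least $1/2-o(1)$.*

Thus, up to logarithms, $r$ is the minimax selection threshold for linear effects. For $p=s$ and $p_1=1$ it is also the minimax estimation rate. Its shape is as follows.

**Corollary 1.** *(i) The parametric exponent $\omega=1$ holds if and only if*

$$a\le\frac{2\alpha}{2\alpha+1}\qquad\text{and}\qquad2b+2\alpha c\ge1+(2\alpha+1)a.$$

*(ii) Suppose $0\le\omega_\infty<\omega_0$, and put*

$$b_m=\frac{2\alpha(\omega_0-\omega_\infty)}{m(m+4\alpha-1)},\qquad m\ge1.$$

*For $b_{m+1}<b<b_m$, the unique minimizer in (6) is $m$. Hence $\omega$ is piecewise linear in $b$ with infinitely many pieces. As $b\downarrow0$,*

$$\omega-\omega_\infty\sim\sqrt{8\alpha(\omega_0-\omega_\infty)\,b}.$$

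Part (i) gives the exchange rate between accuracy of the working model and unlabeled data. In part (ii) the gain in the exponent is of order $\sqrt b$, whereas a product bound gains only order $b$. A crude covariate model is therefore worth much more than double robustness suggests.

## 4. Numerical illustration

Take $\alpha=1$ and $s=n^{2/3}$. The minimax squared error for $f$ is then at least of order $sn^{-2/3}=1$ (Raskutti, Wainwright and Yu 2012). So $f$ has no uniformly consistent estimator, and the product bound is no better than $\eta$. Table 1 gives exact values computed from (6). It is not a simulation.

**Table 1.** Exponent $x$ in the rate $n^{-x}$, for $\alpha=1$, $s=n^{2/3}$ and $\eta=n^{-b}$.

| $b$ | 1/2 | 1/5 | 1/9 | 1/14 | 1/20 |
|---|---|---|---|---|---|
| Product bound | 1/2 | 1/5 | 1/9 | 1/14 | 1/20 |
| Minimax, $N=n$ | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| Minimax, $N=n^{5/4}$ | 1/2 | 29/60 | 49/108 | 3/7 | 41/100 |

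With no unlabeled data, a working model of accuracy $n^{-1/20}$ already permits the selection of slopes of size $n^{-1/4}$, up to logarithms. No method improves that exponent.

## 5. Discussion

The balance between the number of basis functions and the number of nonparametric effects, raised by Dai and Ma (2012), takes the form (5) for the selection of linear effects. The procedure that attains it uses a sequence of sieves. In the harder regimes several of them have more basis functions than there are observations, so no empirical Riesz condition can hold for them.

The results have limitations. The upper and lower bounds differ by powers of $\log n$. The procedure needs $\alpha$, $s$ and $\eta$, and we do not treat adaptation or cross validation. The condition on nonparametric effects in Theorem 1 is sufficient, and we do not claim that it is sharp. Assumption (A4) is a strong form of closeness in high dimension. This strengthens Theorem 2 but restricts Theorem 1, whose proof uses (A4) only through the inequalities in Lemma 2.

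## Appendix

Throughout, $n$ is large and $C$ is a constant that may change from line to line. The notation $x\lesssim y$ means $x\le L^Cy$. Matrix norms are operator norms.

Besides standard scalar inequalities, we use two published facts.

**(F1)** For independent positive semidefinite random $k\times k$ matrices $T_i$,

$$E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_iET_i\Big\|+C\log(2k)\,E\max_i\|T_i\|$$

(Tropp 2016, Theorem 5.1).

**(F2)** Let $v$ have density $e^{-U}$ with $\nabla^2U\succeq I/2$. Then $\Pr(|u^T(v-Ev)|>t)\le2e^{-t^2/4}$ for every unit vector $u$. This follows from the Bakry–Émery criterion and Herbst's argument (Ledoux 2001, Chapter 5).

### Lemma 1

*Under (A3), the following hold for additive $h$ and finitely supported coefficient vectors $u$.*

*(a) $|\psi_{jk}|\le C$, $E_0h^2\le C\|h\|^2$ and $E_0(u^T\psi)^2\le C\|u\|^2$.*

*(b) $P_0(|h|>t\|h\|_*)\le Ce^{-t/C}$ for $t>0$.*

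*(c) Given any set of covariates at distance at least $L^2$ from $X_1$ along the chain, the conditional density of $X_1$ is uniformly $1+O(e^{-L^2/C})$.*

**Proof.** In this proof, index the covariates in chain order. Let $\varrho=1-1/\kappa$, and let $\mathsf E$ be the projection onto constants in $L_2[0,1]$. The $j$th transition operator is $(1-\varrho)\mathsf E+\varrho\mathsf R_j$. Here $\mathsf R_j$ is doubly stochastic, and hence a contraction. It follows that $|E_0h_ih_j|\le\varrho^{|i-j|}\|h_i\|\|h_j\|$, which gives the bound on $E_0h^2$. It also follows that every $k$-step transition density is within $\kappa\varrho^{k-1}$ of one. With the Markov property, this gives (c).

The function $\pi_j$ depends only on $x_{j-1},x_j,x_{j+1}$ and is at least $\kappa^{-3}$. Write $u^T\psi=u_0+\sum_ju_j(X_j)/\pi_j(X)$. The $j$th term has conditional mean zero given $X_{-j}$. It is therefore orthogonal to constants and to all terms at distance two or more. Its second moment is at most $\kappa^6\|u_j\|^2$. This completes (a).

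For (b) we follow the operator method of León and Perron (2004) and Fan, Jiang and Sun (2021). We may assume $h_0=0$ and $\|h\|_*=1$. With $\mathsf S=\mathsf E+\sqrt\varrho(I-\mathsf E)$, the transition operator is $\mathsf S\mathsf R_j\mathsf S$. Since $\mathsf S1=1$,

$$E_0e^{\gamma h}\le\prod_j\|\mathsf Se^{\gamma h_j}\mathsf S\|,$$

where $e^{\gamma h_j}$ acts by multiplication. Fix $\gamma\neq0$ with $|\gamma|\le1$ and $\varrho e^{|\gamma|}\le(1+\varrho)/2$. For a constant $g_0$ and a centered function $g_1$,

$$\int e^{\gamma h_j}(g_0+\sqrt\varrho g_1)^2\le(1+\|h_j\|^2)g_0^2+4\|h_j\||g_0|\|g_1\|+\tfrac{1+\varrho}2\|g_1\|^2.$$

The right side is at most $(1+C\|h_j\|^2)(g_0^2+\|g_1\|^2)$. So the $j$th operator norm is at most $1+C\|h_j\|^2$, and $E_0e^{\gamma h}\le e^C$ for both signs of $\gamma$. Markov's inequality gives (b). ∎

### Lemma 2

*Assume (A3) and (A4), and define $Ah=E_P[\psi h]-h$. If $u$ has at most a fixed power of $n$ nonzero coordinates, then*

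$$\|Ah\|\le C\eta\|h\|,\qquad\|\Pi_{T,D}Ah\|_*\le C\eta\log(2D)\|h\|_*,$$

$$E_Ph^2\le C\|h\|^2,\qquad E_P(u^T\psi)^2\le C\|u\|^2,\qquad E_P[(u^T\psi)^2h^2]\lesssim\|u\|^2\|h\|_*^2.$$

**Proof.** Let $w=dP/dP_0$, so that $Ah=E_0[(w-1)\psi h]$. Duality, the Cauchy–Schwarz inequality and Lemma 1(a) give the first bound.

By (3), the $j$th block of $Ah$ consists of coefficients of the function $t\mapsto E_0[\{(w-1)h\}(t,X_{-j})]$. This function is bounded by $\eta(\|h_j\|_\infty+E_0|h-h_j|)\le C\eta\|h\|_*$. Fourier partial sums have supremum-norm operator norm at most $C\log(2D)$, which gives the second bound.

The next two bounds follow from $w\le2$. For the last, take $\|u\|=\|h\|_*=1$. The event $|h|\le L^2$ contributes at most $CL^4$. On its complement, use $(u^T\psi)^2\le n^C$ and Lemma 1(b). ∎

### Proof of Theorem 1

Condition on the batches used before a given median. By the Chebyshev and Hoeffding inequalities, each coordinate of that median is within two standard deviations of the mean of one copy, except with probability $e^{-J/8}$. There are polynomially many coordinates in all. We may therefore assume that this holds for every median in the algorithm.

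*Step 1: the pilot.* Let $e=\|f-\tilde f\|$ before a pilot iteration, and write $\Pi=\Pi_{[p],D}$. One copy in Step 1(a) has mean $\Pi f+\Pi A(f-\tilde f)$. Each coordinate has standard deviation at most $C(1+e)\sqrt{L^3/n}$.

Let $y$ be the median, restricted to the intercept, the set $S$ and the $s$ retained covariates. The thresholded vector is a best approximation of $y$ with $s$ components. Its distance from $\Pi f$ is therefore at most $2\|y-\Pi f\|$. Projection onto the convex constraint sets does not increase the distance from $f$. Hence the new error is at most

$$\sqrt sD^{-\alpha}+C\eta e+C(1+e)\sqrt{sDL^3/n}\le\sqrt sD^{-\alpha}+1+e/2.$$

Initially $e\le\sqrt{s+1}$, so the final $g=f-\tilde f$ satisfies $\|g\|\lesssim\tau$.

Since $\alpha>1/2$, the coefficients of each $g_j$ have absolute sum at most $C$. Thus $\|\cdot\|_*\lesssim\tau$ for $g$ and for all its coordinate projections.

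*Step 2: bias.* Condition on $\tilde f$ and a working set $T\supset\tilde T$ with $|T|\le3s$. Put $\zeta^2=\sum_{j\notin T}\|f_j\|^2$ and $\xi_l=g-E\hat g_l$. The ranges of the $\Pi_l$ are nested, so (4) gives

$$\xi_l=(I-\Pi_l)g-\Pi_lA\xi_{l+1},\qquad\xi_{M+1}=g.\tag{7}$$

For $l\ge1$,

$$\|(I-\Pi_l)g\|\le2\sqrt sD_l^{-\alpha}+\zeta\le2r\eta^{-l}+\zeta.$$

Iterate (7), using Lemma 2 and the fact that $M$ is constant. Since $r\ge\tau/\sqrt n$ and $\eta^M\le n^{-2}$, we obtain

$$\|\Pi_0\xi_0\|\le C\eta\|\xi_1\|\le C(r+\eta\zeta+\eta^{M+1}\|g\|)\le C(r+\eta\zeta).\tag{8}$$

Equation (7), Step 1 and the second bound of Lemma 2 also give $\|\xi_l\|_*\lesssim\tau$. Hence $\|E\hat g_l\|_*\lesssim\tau$ for all $l$.

*Step 3: variance.* Let $V_l=\|\operatorname{Cov}(\hat g_l)\|$, so $V_{M+1}=0$. Given $\hat g_{l+1}$, the mean of $\hat g_l$ is $-\Pi_lA\hat g_{l+1}$ plus a fixed vector. For a unit vector $u$ in the range of $\Pi_l$, the law of total variance gives

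$$\operatorname{Var}(u^T\hat g_l)\lesssim\eta^2V_{l+1}+\frac1nE[(u^T\psi)^2(Y-\tilde f)^2]+\frac1NE[(u^T\psi)^2\hat g_{l+1}(X)^2],$$

where $(X,Y)$ is independent of $\hat g_{l+1}$. By (A2) and Lemma 2, the first expectation is $\lesssim\tau^2$. The second vanishes for $l=M$. For $l<M$ and every $x$, boundedness of the basis gives

$$E\hat g_{l+1}(x)^2\le\{E\hat g_{l+1}(x)\}^2+CsD_{l+1}V_{l+1}.$$

By Step 2 and Lemma 2, the second expectation is therefore $\lesssim\tau^2+sD_{l+1}V_{l+1}$. As $sD_{l+1}\le2N\max(1,R_{l+1})$,

$$V_l\lesssim\tau^2/n+\max(1,R_{l+1})V_{l+1}.$$

Iterating and using (5) gives $V_0\lesssim r^2$. Choose $B$ so that $2\sqrt{V_0}\le\lambda/2$ and $\lambda/r\to\infty$.

*Step 4: selection.* Note that $d_j\le D_0$. For a nonparametric covariate, the part of $f_j$ beyond the first $d_j$ coefficients has norm at most $d_j^{-\alpha}\le r\sqrt{d_j}\le\lambda\sqrt{d_j}$. Let $\xi^{(j)}$ contain the first $d_j$ coefficients of the $j$th block of $\xi_0$. Then

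$$\|z_j\|\ge\|f_j\|-\tfrac32\lambda\sqrt{d_j}-\|\xi^{(j)}\|\quad(j\in S),\qquad\|z_k\|\le\tfrac12\lambda\sqrt{d_k}+\|\xi^{(k)}\|\quad(k\notin S).\tag{9}$$

Since $|S|\le s$, each active $j$ omitted from the new working set can be matched to a distinct inactive $k$ of the same type with $\|z_k\|\ge\|z_j\|$. Under the condition in (i), (9) gives $\|f_j\|/2\le\|\xi^{(j)}\|+\|\xi^{(k)}\|$. Square, sum over $j$ and apply (8):

$$\zeta_{\rm new}\le\sqrt8\,\|\Pi_0\xi_0\|\le C(r+\eta\zeta).$$

Initially $\zeta\le\sqrt s$. After $M$ rounds, $\zeta\le Cr<\lambda$, which forces $\zeta=0$. In the last round, (8) gives $\|\Pi_0\xi_0\|\le\lambda/2$. Now (9) yields $\hat S=S$, and $|z_j-\beta_j|\le\lambda$ for $j\le p_1$. This proves (i).

If $p\le s$, then $T=[p]$ and $\zeta=0$ in every round, which proves (ii). ∎

### Lemma 3

*Let $G$ be a set of nonparametric covariates. Let $D$ be even, $q=|G|D$, and $\phi(x)=(e_k(x_j))_{j\in G,\,1\le k\le D}$. Suppose $D\le\nu\le q$, with $q$ at most a fixed power of $n$. Let $x_1,\dots,x_\nu$ be i.i.d. with density at most 2 relative to $P_0$. Then $\Gamma=(\phi(x_i)^T\phi(x_{i'})/q)_{i,i'}$ satisfies*

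$$E\|\Gamma-I\|\le CL^2\sqrt{\nu/q}.$$

**Proof.** We use decoupling as in Vershynin (2012). Since $\|\phi(x)\|^2=q$, the diagonal of $\Gamma-I$ is zero. Let $\Phi$ have rows $\phi(x_i)^T$. Averaging over random subsets $\mathcal I$ of the rows gives

$$qE\|\Gamma-I\|\le4\max_{\mathcal I}E\|\Phi_{\mathcal I}\Phi_{\mathcal I^c}^T\|.$$

Lemma 1(a) gives $E\phi\phi^T\preceq CI$, so $E\|\Phi\|^2\le CLq$ by (F1).

For fixed $x'$, the additive function $x\mapsto\phi(x)^T\phi(x')$ has $\|\cdot\|_*\le\sqrt q+D\le2\sqrt{\nu q}$. Lemma 1(b) then gives

$$E\max_{i\ne i'}\{\phi(x_i)^T\phi(x_{i'})\}^2\le CL^2\nu q.$$

Put $y_i=\Phi_{\mathcal I^c}\phi(x_i)$ for $i\in\mathcal I$. Condition on the rows in $\mathcal I$ and apply (F1) to the independent matrices $\operatorname{diag}_{i\in\mathcal I}\{\phi(x_i)^T\phi(x_{i'})\}^2$, $i'\notin\mathcal I$. This gives $E\max_i\|y_i\|^2\le CL^3\nu q$.

Finally, condition on the rows in $\mathcal I^c$ and apply (F1) to the matrices $y_iy_i^T$:

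$$E\|\Phi_{\mathcal I}\Phi_{\mathcal I^c}^T\|^2\le C\nu E\|\Phi\|^2+CL\,E\max_i\|y_i\|^2\le CL^4\nu q.\qquad∎$$

### Proof of Theorem 2

We connect the first covariate to the response through a chain of $m$ hidden additive functions. The case $m=1$ is analogous to the construction of Robins et al. (2009). Longer chains play the role that moment matching plays in Verzelen and Gassiat (2018).

*Step 1: construction.* Let $m$ be the number of indices $l\ge1$ with $R_l>1$. Since $r^2\ge\Delta_N/n$, we have $m\le1/(2b)$. By (5), $r^2=(\tau^2/n)\prod_{l\le m}R_l$. If $m\ge1$, then $R_1\le nr^2$, and so

$$R_1^{2\alpha+1}\le n\Delta_N\le s^2(s/n)^{2\alpha-1}\le s^2.\tag{10}$$

Choose disjoint sets $G_0,\dots,G_m$ of $t=\lfloor s/(2m+2)\rfloor$ nonparametric covariates each. Take them all at chain distance at least $L^2$ from the first covariate, and let $G$ be their union.

For $1\le l\le m$, let $\bar D_l$ be the smallest even integer above $R_lNL^6/t$. Let $\bar D_0$ be the smallest even integer above $nL^6/t$. By (10) and $\alpha>1/2$, we have $\bar D_l\le N$. Also $\bar D_0\le n$. Put $q_l=t\bar D_l$ and

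$$\phi_l(x)=q_l^{-1/2}(e_k(x_j))_{j\in G_l,\,1\le k\le\bar D_l},\qquad u_l(x)=v_l^T\phi_l(x),$$

where $v_l\in\mathbb R^{q_l}$. Each $\phi_l(x)$ is a unit vector. Write $v=(v_1,\dots,v_m)$ and $u=(u_1,\dots,u_m)^T$. Let $z(x)$ be $e_0$ evaluated at the first covariate.

Let $\rho=\eta/L^3$. Let $\Sigma$ be the $m\times m$ tridiagonal matrix with ones on the diagonal and $\rho$ next to it. The Neumann series gives

$$\|\Sigma^{-1}-I\|\le C\rho,\qquad(\Sigma^{-1})_{ml}=(-\rho)^{m-l}\{1+o(1)\}.$$

Define

$$H_v(x)=-\tfrac12u^T(\Sigma^{-1}-I)u+\rho z\,(\Sigma^{-1}u)_1.$$

Let $\bar H_v$ be $H_v$ truncated to $[-\eta/4,\eta/4]$. The two agree when $\max_{1\le l\le m}|u_l|\le L$. The law

$$dP_v=Z_v^{-1}e^{\bar H_v}dP_0,\qquad Z_v=E_0e^{\bar H_v},$$

satisfies (A4).

For a constant $B_0$ to be chosen, put

$$\vartheta=rL^{-B_0-1},\qquad\delta=\vartheta\rho^{-m},\qquad\delta_0=\sqrt{\Delta_n}L^{-B_0},\qquad\theta=-\delta\rho(\Sigma^{-1})_{m1}.$$

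Then $|\theta|=\vartheta\{1+o(1)\}$. Define

$$g=\theta z+\delta(\Sigma^{-1}u)_m+\delta_0u_0,\qquad f^\pm=\tfrac12\sum_{j\in G}e_1(x_j)+\theta z\pm g.$$

When $m=0$, use instead $H_v=0$, $\theta=\vartheta$ and $g=\theta z+\delta_0u_0$. In all cases $\beta_1=2\theta$ under $f^+$ and $\beta_1=0$ under $f^-$.

Suppose that every coordinate of $v_0,\dots,v_m$ is at most $L$ in absolute value. For $l\ge1$, a component of $g$ in $G_l$ has squared Sobolev norm at most

$$4\vartheta^2\rho^{-2l}L^2\bar D_l^{2\alpha}/t\lesssim\vartheta^2\eta^{-2l}R_l^{2\alpha}/\Delta_N=\vartheta^2/r^2.$$

In $G_0$ the bound is $\delta_0^2L^2\bar D_0^{2\alpha}/t\lesssim\delta_0^2/\Delta_n$. The hidden powers of $L$ do not depend on $B_0$. Fix $B_0>0$ so that both bounds are at most $1/16$. Since $r\to0$, the functions $f^\pm$ then satisfy (A1), and their components in $G$ have norm at least $1/4$.

*Step 2: the prior and a Gaussian approximation.* Let $\gamma$ be the standard Gaussian law of $v$, and let

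$$\mathcal V=\Big\{v:\|v\|_\infty\le L,\ P_0\big(\max_{1\le l\le m}|u_l|>L\big)\le N^{-2}\Big\}.$$

Give $v$ the prior proportional to $1_{\mathcal V}(v)Z_v^N\gamma(dv)$. Independently, let $v_0$ be standard Gaussian conditioned on $\|v_0\|_\infty\le L$. Given $v$, draw the covariate vectors $\mathbf x=(x_1,\dots,x_N)$ from $P_v^N$. The normalizing constants cancel, so $(v,\mathbf x)$ has law

$$Q\ \propto\ 1_{\mathcal V}(v)\exp\Big\{\sum_i\bar H_v(x_i)\Big\}\gamma(dv)P_0^N(d\mathbf x).$$

For $l\ge1$ let $\Gamma_l=(\phi_l(x_i)^T\phi_l(x_{i'}))_{i,i'\le N}$. Define

$$\Omega=\{\|\Gamma_l-I\|\le R_l^{-1/2}/2,\ 1\le l\le m\},$$

$$\tilde Q\ \propto\ 1_\Omega(\mathbf x)\exp\Big\{\sum_iH_v(x_i)\Big\}\gamma(dv)P_0^N(d\mathbf x).$$

On $\Omega$ we have

$$\sum_i\|u(x_i)\|^2\le2\|v\|^2.\tag{11}$$

Since $\rho\to0$, $\tilde Q$ can be normalized.

We claim that $\operatorname{TV}(Q,\tilde Q)\to0$. This is trivial for $m=0$. Otherwise, the two laws are proportional on

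$$\mathcal E=\Big\{v\in\mathcal V,\ \mathbf x\in\Omega,\ \max_{i\le N,\,1\le l\le m}|u_l(x_i)|\le L\Big\},$$

so it suffices to show that $\mathcal E$ has probability tending to one under both. Under $Q$, condition on $v$. The claim then follows from Lemma 3, Markov's inequality and the definition of $\mathcal V$.

Under $\tilde Q$, both $\mathcal E$ and the exponential factor involve only $v$, the first covariate and the covariates in $G$. By Lemma 1(c), we may treat the first covariate as uniform and independent of those in $G$ under $P_0$. This changes probabilities by a factor $1+o(1)$.

Condition on the covariates in $G$, which determine $\Omega$, and integrate out the first covariate. The density of $v$ is proportional to

$$\exp\Big\{-\tfrac12\|v\|^2+\sum_i\Lambda(u(x_i))\Big\},$$

where

$$\Lambda(u)=-\tfrac12u^T(\Sigma^{-1}-I)u+\log\int_0^1\exp\{\rho e_0(y)(\Sigma^{-1}u)_1\}\,dy.$$

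The function $\Lambda$ is even, and $\nabla^2\Lambda\preceq C\rho I$. So $v$ has conditional mean zero, and by (11) it satisfies the hypothesis of (F2).

Consequently each coordinate of $v$ exceeds $L$ in absolute value with conditional probability at most $2e^{-L^2/4}$. The same holds for $u_l(x)$ at every fixed $x$, including the sample points. A union bound handles the coordinates and the sample points. Integrating over $x\sim P_0$ and applying Markov's inequality handles the second condition in $\mathcal V$. The claim follows.

From now on we use $\tilde Q$ and let $v_0$ be an unconditioned standard Gaussian vector. This changes the law of the data under either hypothesis by $o(1)$ in total variation.

*Step 3: the conditional mean.* Fix $\mathbf x\in\Omega$ and suppose $m\ge1$. Let $U_l=(u_l(x_i))_{i\le N}$ and $\mathbf z=(z(x_i))_{i\le N}$. Write $\boldsymbol\Sigma=\Sigma\otimes I_N$ and $\boldsymbol\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_m)$.

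Under $\gamma$, the stacked vector $U$ is $N(0,\boldsymbol\Gamma)$. Under $\tilde Q(\cdot\mid\mathbf x)$ it is therefore Gaussian with precision $\boldsymbol\Gamma^{-1}+\boldsymbol\Sigma^{-1}-I$. Let $\bar U$ be its mean and put $W=(\boldsymbol\Gamma^{-1}-I)\bar U$. Then

$$\boldsymbol\Sigma^{-1}\bar U+W=\rho\,\boldsymbol\Sigma^{-1}(\mathbf z^T,0,\dots,0)^T.\tag{12}$$

By the last block of (12) and the choice of $\theta$, the conditional mean of $(g(x_i))_{i\le N}$ is

$$\theta\mathbf z+\delta\rho(\Sigma^{-1})_{m1}\mathbf z-\delta W_m=-\delta W_m.$$

Set $W_0=-\mathbf z$ and $W_{m+1}=0$. Multiplying (12) by $\boldsymbol\Sigma$ gives

$$\Gamma_l^{-1}\bar U_l=\bar U_l+W_l=-\rho(W_{l-1}+W_{l+1}).$$

Since $W_l=(I-\Gamma_l)\Gamma_l^{-1}\bar U_l$, we obtain

$$W_l=\rho(\Gamma_l-I)(W_{l-1}+W_{l+1}),\qquad1\le l\le m.$$

If $\|W_{l+1}\|\le\|W_l\|$, this identity and the definition of $\Omega$ give $\|W_l\|\le\rho R_l^{-1/2}\|W_{l-1}\|\le\|W_{l-1}\|$. Downward induction from $l=m$, together with $\|\mathbf z\|^2\le3N$, yields

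$$\|\delta W_m\|^2\le3N\vartheta^2\Big/\prod_{l\le m}R_l.\tag{13}$$

For $m=0$, the conditional mean is again $-\delta W_m$ and (13) is immediate.

*Step 4: total variation.* Let $\bar g$ contain the first $n$ coordinates of $-\delta W_m$. Under $\tilde Q$ the $x_i$ are exchangeable, and permuting them permutes the coordinates of $W_m$. By (13) and (5),

$$E\|\bar g\|^2\le3n\vartheta^2\Big/\prod_{l\le m}R_l=3\tau^2L^{-2B_0-2}.$$

Subtract the known function $\frac12\sum_{j\in G}e_1(x_j)+\theta z$ from the responses. Given $\mathbf x$, the result has law $N(\pm\bar g,\Xi)$ under the two hypotheses. The common covariance satisfies

$$\Xi\succeq I+\delta_0^2\Gamma_0,\qquad\Gamma_0=(\phi_0(x_i)^T\phi_0(x_{i'}))_{i,i'\le n}.$$

By Lemma 3, $\Gamma_0\succeq I/2$ with probability tending to one under $Q$, and hence under $\tilde Q$. On this event, $\Xi\succeq\frac12\tau^2L^{-2B_0}I$.

The total variation distance between the two Gaussian laws is at most $\|\Xi^{-1/2}\bar g\|$. The law of $\mathbf x$ is the same under both hypotheses. The two mixture laws of the data are therefore at distance at most $\sqrt6/L+o(1)$, which tends to zero. This proves the testing statement with $B'=B_0+2$.

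A selection rule gives a test by checking whether it selects the first covariate. An estimator gives a test by choosing the nearer of $0$ and $2\theta$. The remaining statements follow. ∎

### Proof of Corollary 1

Let $\omega^{(m)}$ be the $m$th expression in (6). It is the weighted mean of $\omega_0$, with weight $2\alpha$, and of $\omega_\infty+2bl$ for $1\le l\le m$, each with weight one. Thus $\omega\le\omega_0\le1$, and $\omega=\omega_0$ exactly when $\omega_\infty+2b\ge\omega_0$. This gives (i).

For the same reason, $\omega^{(m)}<\omega^{(m-1)}$ exactly when $\omega_\infty+2bm<\omega^{(m)}$, which is equivalent to $b<b_m$. Equality holds only at $b=b_m$. The $b_m$ decrease strictly to zero, so $m$ is the unique minimizer on $(b_{m+1},b_m)$. On the closure of that interval, $2bm\le\omega-\omega_\infty\le2b(m+1)$. Finally $m^2b\to2\alpha(\omega_0-\omega_\infty)$ as $b\downarrow0$, which gives (ii). ∎
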